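\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Hb}{\bar{H}}
\newcommand{\Ib}{\bar{I}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}

\title{Associativity and the Interaction Gain of a\\ Two-way Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the gain from interaction depends on the rule by which interfering signals combine. We take the four-message two-way interference channel of Suh, Wang and Tse, with forward levels $(2,1)$ and backward levels $(0,1)$, and replace its two modulo-2 adders by Latin squares of order $q$. The nonfeedback and perfect-feedback capacities do not depend on the squares. We show that the two-way capacity does. For prime $q$, the perfect-feedback sum capacities of the two directions can be achieved together if and only if both squares are group tables up to relabeling. For general $q$, a subgroup of order at least $\sqrt{q}$ common to the nuclei of the two squares is sufficient, commutative or not, and a group coset of at least $\sqrt{q}$ columns in each square is necessary. When both receivers use the same group, the sum capacity is $4$ symbols per channel use. For almost all Latin squares of large order, it lies between $10/3$ and $31/8+o(1)$. The outer bounds hold for fully adaptive, nonlinear codes with vanishing error probability.
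\end{abstract}

\section{Introduction}

Much of the theory of two-user interference channels (ICs) rests on one property of superposition: a receiver that knows one of two superposed signals can recover the other. El Gamal and Costa~\cite{EGC} needed no more than this to find the capacity region of a class of deterministic ICs. Suh and Tse~\cite{ST} found the perfect-feedback capacity region of the same class. For these results, the modulo-2 addition of the Avestimehr--Diggavi--Tse (ADT) model~\cite{ADT} is only a convenience.

Suh, Wang and Tse~\cite{SWT} studied two-way ICs, in which feedback has to cross a backward IC. They traced the resulting gain to the same property, namely the cancellation of known signals. Their four-message example has $(n,m)=(2,1)$ direct and cross levels in the forward direction and $(\tilde n,\tilde m)=(0,1)$ in the backward direction. Without interaction, the forward and backward sum rates are limited to $(2,0)$. With interaction, they achieved $(3,0)$ and $(2,1)$. Suh, Cho and Tse~\cite{SCT} later achieved $(3,1)$ on this channel, so that each direction performs as if it had perfect feedback for free.

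Is cancellation enough to explain this gain? To find out, we keep the example and let each forward receiver combine its two signals through an arbitrary $q\times q$ Latin square. These are exactly the rules under which either signal can be recovered from the output and the other signal. Measured in $q$-ary symbols, the nonfeedback and perfect-feedback capacities are the same for all squares.

The answer is no. For prime $q$, we prove that $(3,1)$ lies in the capacity region if and only if both squares are group tables up to relabeling. The capacity therefore detects the associative law, although the channel never combines more than two symbols and no user wants a function of several messages. Commutativity is not needed, since we give a scheme that achieves $(3,1)$ over every finite group. For general $q$ we prove one sufficient condition and one necessary condition, each asking for a group of order at least $\sqrt q$. They meet on a family of product squares, so the threshold $\sqrt q$ is sharp. Finally, we derive an explicit outer bound under which almost all large Latin squares lose a constant fraction of the sum capacity. In bits, this loss is unbounded.

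{\bf Related Work:}
The closest work is~\cite{SCT}, which finds the region of sum-rate pairs for all symmetric two-way ADT channels. Our converse shows that this theorem, unlike its one-way predecessors, does not extend to all invertible superpositions. Our group scheme borrows from~\cite{SCT} the use of two long stages with decoding in reverse order. Cheng and Devroye~\cite{CD} treat two-way ICs in which adaptation is restricted.

Algebraic structure has been known to help since K\"orner and Marton~\cite{KM}. Our concern is to show that no code can make up for its absence. Mat\'u\v{s}~\cite{Matus} showed that certain exact entropy constraints force a Latin square to be a group table, and Gowers and Long~\cite{GL} studied partially associative squares. Here the constraints must first be extracted from an interactive code. For this we use the rectangle property of protocols~\cite{KN}, which is related to dependence balance~\cite{HW}, and the conditionally independent copies of Zhang and Yeung~\cite{ZY}.

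\section{Model}

Let $Q$ be an alphabet of size $q\ge2$. A Latin square is an operation $*$ on $Q$ for which $p*v$ is a bijection in each argument. We call $p$ the row, $v$ the column and $p*v$ the symbol. Logarithms are to base $q$, and $(k,l)$ stands for $(1,2)$ or $(2,1)$.

Fix two Latin squares $*_1,*_2$. At time $i$, user $k$ sends an upper level $V_{ki}\in Q$ and a lower level $P_{ki}\in Q$. User $\tilde k$ receives
\begin{align*}
Y_{ki}=(V_{ki},G_{ki}),\qquad G_{ki}=P_{ki}*_kV_{li}.
\end{align*}
In the backward direction, user $\tilde k$ sends $Z_{ki}\in Q$, which is received by user $l$ only. For $q=2$ this is the channel of~\cite[Sec.~VI]{SWT} and~\cite[Example~2]{SCT}.

User $k$ has a message $W_k$ for user $\tilde k$, who has a message $\tilde W_k$ for user $k$. The four messages are independent and uniform, with rates $R_k$ and $\tilde R_k$. The input $(V_{ki},P_{ki})$ is a function of $(W_k,Z_l^{i-1})$, and $Z_{ki}$ is a function of $(\tilde W_k,Y_k^{i-1})$. After $N$ slots, each user decodes from its own message and its received sequence. Rates are achievable if the average error probability can be made to vanish as $N\to\infty$. Let $\mathcal C$ be the closure of the set of achievable pairs $(R,\tilde R):=(R_1+R_2,\tilde R_1+\tilde R_2)$, and let $C_{\sf sum}$ be the maximum of $R+\tilde R$ over $\mathcal C$.

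Two squares are \emph{isotopic} if they agree after separate relabelings of rows, columns and symbols. Users can relabel locally, so isotopy does not change $\mathcal C$.

We need three measures of how close a square is to a group table. Column $v$ defines a permutation $\pi_v(p)=p*v$ of $Q$. Let $\Pi=\{\pi_v:v\in Q\}\subseteq \mathrm{Sym}(Q)$.
\begin{itemize}
\item The (middle) \emph{nucleus} is the group $\mathcal N(*)=\{\theta\in\mathrm{Sym}(Q):\Pi\theta=\Pi\}$.
\item The \emph{coset number} $\kappa(*)$ is the largest size of a subset of $\Pi$ that is a coset of a subgroup of $\mathrm{Sym}(Q)$. Left and right cosets give the same number, and $|\mathcal N(*)|\le\kappa(*)$.
\item The \emph{pair graph} is a bipartite graph. Its left vertices are ordered pairs $(p,p')$ of distinct rows, and its right vertices are ordered pairs of distinct symbols. It joins $(p,p')$ to $(p*v,p'*v)$ for every $v$. We let $\mu(*)$ be the largest number of common neighbors of two distinct vertices on the same side.
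\end{itemize}
For a square isotopic to a group $\Gamma$, we have $\mathcal N\cong\Gamma$ and $\kappa=\mu=q$.

\section{Main Results}

\begin{theorem}[Achievability]
\label{thm:ach}
(a) For all $*_1,*_2$, the region $\mathcal C$ contains every nonnegative pair with
\begin{align*}
\tilde R\le1,\qquad 2R+\tilde R\le6,\qquad R+2\tilde R\le4 .
\end{align*}
(b) If $\mathcal N(*_1)$ and $\mathcal N(*_2)$ contain isomorphic subgroups of order at least $\sqrt q$, then $(3,1)\in\mathcal C$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach}.
\end{IEEEproof}

\begin{theorem}[Outer Bound]
\label{thm:out}
Let $\mu_k=\mu(*_k)$. Every $(R,\tilde R)\in\mathcal C$ satisfies
\begin{align}
R&\le3,\qquad\tilde R\le1,\label{eq:pf}\\
7R+8\tilde R&\le28+\log\big(256(\mu_1+1)(\mu_2+1)\big).\label{eq:new}
\end{align}
Moreover,
\begin{align}
(3,1)\in\mathcal C\quad\Longrightarrow\quad\kappa(*_1)\ge\sqrt q\ \text{ and }\ \kappa(*_2)\ge\sqrt q.\label{eq:coset}
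\end{align}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:out}.
\end{IEEEproof}

\begin{theorem}[Sum Capacity]
\label{thm:sum}
For all squares, $\frac{10}{3}\le C_{\sf sum}\le4$. Furthermore:
\begin{enumerate}
\item[(a)] If $*_1$ and $*_2$ are isotopic to the same finite group, then $C_{\sf sum}=4$.
\item[(b)] If $q$ is prime, then $C_{\sf sum}=4$ if and only if both squares are isotopic to $\mathbb Z_q$.
\item[(c)] Let $*_1=*_2$ be the direct product of a finite group $\Gamma$ and a square $\circ$ of prime order $r$ that is not isotopic to $\mathbb Z_r$. Then $C_{\sf sum}=4$ if and only if $|\Gamma|\ge r$, that is, $|\Gamma|\ge\sqrt q$.
\item[(d)] Let $*_1,*_2$ be uniformly random Latin squares of order $q$, either equal or independent. With probability tending to one as $q\to\infty$,
\begin{align*}
C_{\sf sum}\le\frac{31}{8}+O\!\left(\frac{\ln\ln q}{\ln q}\right).
\end{align*}
\end{enumerate}
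\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:ach}(a) gives the point $(\frac83,\frac23)$. By~\eqref{eq:pf}, $C_{\sf sum}\le4$, with equality exactly when $(3,1)\in\mathcal C$. Part (a) follows from Theorem~\ref{thm:ach}(b).

For (b), let $\Lambda\pi_v\subseteq\Pi$ be a coset. Two columns that agree in one row are equal, so only the identity of $\Lambda$ has a fixed point. Hence $|\Lambda|$ divides $q$. If $|\Lambda|=q$, fix a symbol $g_0$. Label symbol $\theta(g_0)$, row $\pi_v^{-1}\theta(g_0)$ and column $\theta\pi_v$ by $\theta\in\Lambda$. Row $\theta$ and column $\theta'$ then give symbol $\theta'\theta$, so the square is isotopic to a group. Thus a square of prime order $q$ is either isotopic to $\mathbb Z_q$ or has $\kappa=1$. Now apply~\eqref{eq:coset} and part (a).

For (c), the nucleus contains the right multiplications by $\Gamma$ on the first coordinate. A coset in $\Pi$ projects to a coset among the columns of $\circ$, and $\kappa(\circ)=1$. Hence $\kappa=|\Gamma|$, and the conditions in Theorem~\ref{thm:ach}(b) and~\eqref{eq:coset} coincide.

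For (d), add $R\le3$ to~\eqref{eq:new} and divide by $8$. Appendix~\ref{app:random} shows that $\mu_k=O(\ln q)$ with probability tending to one.
\end{IEEEproof}

{\bf An Example:}
Take $q=5$, and compare addition modulo $5$ with the square
\begin{align*}
\begin{pmatrix}
0&1&2&3&4\\ 1&0&3&4&2\\ 2&3&4&0&1\\ 3&4&1&2&0\\ 4&2&0&1&3
\end{pmatrix}.
\end{align*}
Its top left corner is a $2\times2$ Latin subsquare. The table of $\mathbb Z_5$ has none, so the two are not isotopic. With either rule, the forward IC has sum capacity $2$ without feedback~\cite{EGC} and $3$ with perfect feedback~\cite{ST}. Under independent uniform inputs, all joint entropies of the input and output levels agree as well. Yet $C_{\sf sum}=4$ with addition at both receivers, and $C_{\sf sum}<4$ as soon as one of them uses the displayed square. If both use its product with $\mathbb Z_s$, then $C_{\sf sum}=4$ exactly when $s\ge5$.

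\section{Proof of Achievability}
\label{sec:ach}

The upper levels and the backward links form an interference-free ring
\begin{align*}
1\to\tilde1\to2\to\tilde2\to1 .
\end{align*}
The difficulty is that whatever user $k$ puts on this ring also corrupts the lower level of user $\tilde l$. We deal with this in two ways. Both schemes are pipelined: data advance by one step per block, and the loss in the first and last blocks vanishes as the number of blocks grows.

\subsection{Type I: Arbitrary Latin Squares}

This scheme runs the relaying strategies of~\cite{SWT} side by side. User $k$ sends a forward stream of rate $f$ along $k\to\tilde k\to l\to\tilde l$. User $\tilde k$ sends a backward stream of rate $r$ along $\tilde k\to l\to\tilde l\to k$. Each upper level then carries rate $2f+r$, and each backward link carries rate $f+2r$. The routing is feasible if both are at most $1$.

The upper level of user $k$ carries the two forward streams and the backward stream of user $\tilde l$. User $\tilde l$ eventually knows all three, so it can cancel $V_k$. Each lower level therefore delivers further forward data at rate $1$. We obtain $(R,\tilde R)=(2+2f,2r)$, which proves Theorem~\ref{thm:ach}(a).

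\subsection{Type II: A Common Group}

Let $\Gamma$ be a group that embeds in both nuclei, with identity $e$ and $\gamma:=\log|\Gamma|\ge\frac12$.

{\bf Group Coordinates:}
Consider one square, and regard $\Gamma$ as a subgroup of its nucleus. Then $\Pi$ is a union of cosets $\pi_c\Gamma$. Fixing representatives $c$, we write each column uniquely as $\pi_cg$ with $g\in\Gamma$. Since distinct columns disagree in every row, $\Gamma$ acts freely on the rows. So each row is uniquely $x(d)$, with $x\in\Gamma$ and $d$ in a fixed set of orbit representatives. This row and column produce the symbol $\pi_c((gx)(d))$. Hence
\begin{align}
\text{a receiver that knows $c$ obtains both $gx$ and $d$.}\label{eq:coord}
\end{align}
We call $g,x$ the \emph{group parts} of the two levels. If both senders and the receiver invert their group elements, the receiver obtains $xg$ instead. We use $gx$ at user $\tilde1$ and $xg$ at user $\tilde2$.

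We first describe one \emph{session} over $\Gamma$, and then fit many sessions into the channel. For $j=1,\dots,L$, user 1 has fresh symbols $A_j,a_j\in\Gamma$, user 2 has $B_j,b_j$, user $\tilde1$ has $\tilde a_j$, and user $\tilde2$ has $\tilde b_j$. The one exception is $\tilde a_1$, which is fixed to $e$.

{\bf First Stage:}
User $\tilde1$ starts with $t_0=e$. For $j=1,\dots,L$:
\begin{enumerate}
\item User $\tilde1$ sends $t_{j-1}\tilde a_j$ to user 2.
\item User 2 sends $b_jt_{j-1}\tilde a_j$ on its lower level, while user 1 sends $A_j$ on its upper level. User $\tilde1$ gets $A_j$, and user $\tilde2$ gets $s_j:=b_jt_{j-1}\tilde a_jA_j$.
\item User $\tilde2$ sends $\tilde b_js_j$ to user 1.
\item User 1 sends $\tilde b_js_ja_j$ on its lower level, while user 2 sends $B_j$ on its upper level. User $\tilde2$ gets $B_j$, and user $\tilde1$ gets
\begin{align*}
t_j:=(B_j\tilde b_jb_j)\,t_{j-1}\,(\tilde a_jA_ja_j).
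\end{align*}
\end{enumerate}

We now split each $t_j$ into a left and a right factor, starting from the end. Define
\begin{align*}
\lambda_L=e,\qquad\lambda_{j-1}=(B_j\tilde b_jb_j)^{-1}\lambda_j,\qquad\rho_j=\lambda_j^{-1}t_j,\qquad\beta_j=\rho_{j-1}\tilde a_jA_j .
\end{align*}
Associativity gives $\rho_j=\beta_ja_j$ and $B_j\tilde b_js_j=\lambda_j\beta_j$.

{\bf Second Stage:}
For $j=L,\dots,1$, user $\tilde2$ begins the round knowing $\lambda_j$.
\begin{enumerate}
\item User $\tilde2$ computes $\beta_j=\lambda_j^{-1}B_j\tilde b_js_j$ and sends it to user 1.
\item User 1 forwards $\beta_j$ to user $\tilde1$ on its upper level.
\item User $\tilde1$ computes $\rho_{j-1}=\beta_j(\tilde a_jA_j)^{-1}$, and sends $\lambda_{j-1}=t_{j-1}\rho_{j-1}^{-1}$ to user 2.
\item User 2 forwards $\lambda_{j-1}$ to user $\tilde2$ on its upper level.
\end{enumerate}
In this stage, each upper-level symbol is already known to the receiver with which it interferes.

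At the end, user $\tilde1$ knows every $\beta_j$ and $\rho_j$, including $\rho_L=t_L$. It decodes $a_j=\beta_j^{-1}\rho_j$. User 1 decodes $\tilde a_j=(\beta_{j-1}a_{j-1})^{-1}\beta_jA_j^{-1}$ for $j\ge2$. Users 2 and $\tilde2$ both know $\tilde b_jb_j=B_j^{-1}\lambda_j\lambda_{j-1}^{-1}$, and each removes its own factor. A session thus delivers $4L$ forward and $2L-1$ backward elements of $\Gamma$.

{\bf Scheduling:}
Use blocks of $M$ slots. Start $J=\lfloor M/(2L\gamma)\rfloor$ sessions in each block, and let each session perform one of its $8L$ steps per block. Unused positions are filled with $e$. Note that $|\Gamma|^{2JL}\le q^M$, and that $JL\le M$ because $\gamma\ge\frac12$.

In one block, each backward link has to carry $2JL$ group elements, and these fit. Each forward receiver needs $JL$ first-stage superpositions. We place them in the group parts of the first $JL$ slots. The rest of each level takes $q^M/|\Gamma|^{JL}\ge|\Gamma|^{JL}$ values over the block.

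The rest of user $k$'s upper level carries its $JL$ second-stage symbols, which user $\tilde l$ already knows. So user $\tilde l$ knows $c$ in the first $JL$ slots and the whole interfering level in the other slots. By~\eqref{eq:coord}, it obtains the first-stage products as well as the rest of user $l$'s lower level. We fill the latter with fresh data. The resulting rates are
\begin{align*}
R=\frac{4JL\gamma+2(M-JL\gamma)}{M},\qquad\tilde R=\frac{J(2L-1)\gamma}{M}.
\end{align*}
They tend to $(3,1-\frac1{2L})$ as $M\to\infty$. Letting $L\to\infty$ proves Theorem~\ref{thm:ach}(b).

\begin{remark}[Why Commutativity Is Not Needed]
The scheme of~\cite{SCT} subtracts old symbols from the middle of a sum. Ours never does so. One pair of users multiplies only on the left and the other only on the right, and the associative law says precisely that these two operations commute. Also, no user has to learn the long product accumulated in the first stage, because we are free to declare $\lambda_L=e$. $\Box$
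\end{remark}

\section{Proof of Outer Bound}
\label{sec:out}

The idea is to replay a code with other messages for one pair of users, chosen so that the other pair sees no difference. In a code close to $(3,1)$, the replays pass many rows through the same column while revealing almost nothing new about the interference. This is possible only if the square has structure.

Fix a point of $\mathcal C$ and a sequence of codes with vanishing error whose rates approach it. A signal without a time index denotes the whole sequence. We write $\Hb=H/N$, $\Ib=I/N$ and $\Av=\frac1N\sum_{i=1}^N$. The symbol $\lesssim$ means $\le$ up to a term that vanishes as $N\to\infty$. Let
\begin{align*}
S_k=(W_k,\tilde W_k),\qquad T=(V_1,Z_1,V_2,Z_2).
\end{align*}
Thus $T$ consists of all signals that pass between the two pairs of users. Define
\begin{align*}
y_k=\Hb(Y_k|S_k),\quad z_k=\Hb(Z_l|S_k),\quad v_k=\Hb(V_k)\le1,\quad\tau_k=\Ib(S_k;T).
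\end{align*}
Fano's inequality gives
\begin{align}
R_k+y_k&\lesssim\Hb(Y_k|\tilde W_k)\le1+v_k,\label{eq:f1}\\
\tilde R_k+z_k&\lesssim\Hb(Z_l|W_k)\le1,\label{eq:f2}\\
\tilde R_l&\lesssim\Ib(\tilde W_l;Z_k|S_k,W_l)\le\Hb(Z_k|S_k).\label{eq:f3}
\end{align}

\subsection{Proof of~\eqref{eq:pf}}

These are the perfect-feedback bounds~\cite{ST,SCT}, and the usual argument applies to any squares. We have
\begin{align*}
R_l\lesssim\Hb(Y_k,Y_l|S_k,\tilde W_l)\overset{(a)}{\le}\Av\big[H(Y_{ki}|S_k,Y_k^{i-1})+H(G_{li})\big]\le y_k+1\overset{(b)}{\lesssim}3-R_k .
\end{align*}
Step $(a)$ holds because $(S_k,\tilde W_l,Y_l^{i-1})$ determines $P_{ki}$, after which $Y_{ki}$ reveals $V_{li}$. Step $(b)$ is~\eqref{eq:f1}.

Next, by induction on time, $Z_k$ is a function of $(S_k,W_l,Z_l)$. So~\eqref{eq:f3} and~\eqref{eq:f2} give $\tilde R_l\lesssim z_k\lesssim1-\tilde R_k$.

\subsection{Proof of~\eqref{eq:new}}

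Let $\Delta=4-R-\tilde R$, and define five slack terms:
\begin{gather*}
h_k=\Hb(V_k|S_k),\qquad j_k=\Ib(G_k;Z_l|S_k,V_k),\qquad\eta_k=\Ib(S_k;T|V_k),\\
c_k=1-\Hb(P_k|T),\qquad d_k=y_k-\tilde R_l .
\end{gather*}
The first four are nonnegative. Since $Z_k$ is a function of $(S_k,Y_k)$, \eqref{eq:f3} yields
\begin{align}
0\le\Hb(Y_k|S_k,Z_k)=y_k-\Hb(Z_k|S_k)\lesssim d_k.\label{eq:d}
\end{align}
We drop the subscript to denote a sum over $k$, as in $h=h_1+h_2$.

We now define the replays. Fix $k$ and an integer $K\ge1$. Let $S^{(0)}=S_k$. Given $(S_1,S_2)$, draw $S^{(1)},\dots,S^{(K)}$ independently from the conditional law of $S_k$ given $T$. By Claim~\ref{cl:rect} below, $(S^{(r)},S_l,T)$ has the same law as $(S_k,S_l,T)$. In particular, running the code on $(S^{(r)},S_l)$ produces the same $T$. Let $P^{(r)}$ and $G^{(r)}$ be the sequences $P_k$ and $G_k$ of that run. Boldface letters collect the $K+1$ versions, so that
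\begin{align*}
\bG_i=\bP_i*_kV_{li}
\end{align*}
entry by entry, with one common column. Finally, put $C_i=(\bS,V_k,\bG^{i-1})$.

With $K=1$, we obtain
\begin{align*}
\tilde R_l-h_k-\eta_k&\overset{(a)}{\lesssim}\Av H(\bG_i|C_i,V_{li})\\
&\overset{(b)}{\le}\Av\Big[2I(\bG_i;\bP_i|C_i)+\Pr\big(P_i^{(0)}=P_i^{(1)}\big)\Big]+\log\big(8(\mu_k+1)\big)\\
&\overset{(c)}{\lesssim}2(j_k+\eta_k+d_k)+c_k+\log\big(16(\mu_k+1)\big).
\end{align*}
Step $(a)$ is~\eqref{eq:B} of Claim~\ref{cl:copy}. Step $(b)$ is Claim~\ref{cl:pair}, applied for each value of $C_i$. Step $(c)$ uses~\eqref{eq:C} and the following estimate. Given $T=t$, the two rows are independent with a common law. They collide with probability at most its largest mass $p_{\max}$, and $H(P_{ki}|T=t)\le\log2+1-p_{\max}$. Since $\Av H(P_{ki}|T)\ge1-c_k$, the average collision probability is at most $c_k+\log2$.

Let $E=\log(256(\mu_1+1)(\mu_2+1))$. Summing over $k$ and using Claim~\ref{cl:slack},
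\begin{align*}
\tilde R\lesssim(h+j+c)+(j+3\eta)+2d+E\lesssim2\Delta+3\Delta+2\Delta+E .
\end{align*}
In the limit this is~\eqref{eq:new}. It remains to prove the four claims.

\begin{claim}
\label{cl:rect}
$S_1$ and $S_2$ are independent given $T$. Also, $W_k$ and $\tilde W_k$ are independent given $(T,P_k)$.
\end{claim}
\begin{IEEEproof}
By induction on time, $T$ takes a given value if and only if each pair, when fed the other pair's part of that value, produces its own part. This is one condition on $S_1$ and one on $S_2$, so conditioning on it preserves independence.

A value of $(T,P_k)$ also fixes $G_k$, and hence every input and output of users $k$ and $\tilde k$. The corresponding event is likewise the intersection of a condition on $W_k$, a condition on $\tilde W_k$ and a condition on $S_l$.
\end{IEEEproof}

\begin{claim}
\label{cl:slack}
We have $\ d+(2-v)\lesssim\Delta$, $\ j+\eta\lesssim\Delta\ $ and $\ h+j+c\lesssim2\Delta$.
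\end{claim}
\begin{IEEEproof}
Claim~\ref{cl:rect} gives $\Hb(T|S_k)=\Hb(S_l)-\Hb(S_l|T)=\tau_l$. Given $S_k$, the pair $(Y_k,Z_l)$ and $T$ determine each other. Indeed, $Z_l$ determines $P_k$, after which $G_k$ and $V_l$ determine each other, and $Y_k$ determines $Z_k$. Also, $V_k$ is a function of $(S_k,Z_l)$. Hence
\begin{align}
h_k+j_k=\Ib(Y_k;Z_l|S_k)=y_k+z_k-\tau_l.\label{eq:s1}
\end{align}
Since $V_k$ is part of $T$, the chain rule gives
\begin{align}
\eta_k=\tau_k-v_k+h_k.\label{eq:s2}
\end{align}
By Claim~\ref{cl:rect} and Fano's inequality,
\begin{align*}
\Hb(S_k|T,P_k)=\Hb(W_k|T,P_k,\tilde W_k)+\Hb(\tilde W_k|T,P_k,W_k)\lesssim0 .
\end{align*}
So $\Hb(S_k|T)\lesssim\Hb(P_k|T)$, that is,
\begin{align}
c_k\lesssim1+\tau_k-R_k-\tilde R_k.\label{eq:s3}
\end{align}
Summing over $k$, we find
\begin{align*}
d=y-\tilde R,\qquad j+\eta=y+z-v,\qquad h+j+c\lesssim y+z+2-R-\tilde R .
\end{align*}
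Now substitute $y\lesssim2+v-R$ and $z\lesssim2-\tilde R$ from~\eqref{eq:f1} and~\eqref{eq:f2}, and use $v\le2$.
\end{IEEEproof}

\begin{claim}
\label{cl:copy}
For every fixed $K$,
\begin{align}
\Av H(\bG_i|C_i)&\lesssim\tilde R_l+(K+1)d_k,\label{eq:A}\\
\Av H(\bG_i|C_i,V_{li})&\gtrsim\tilde R_l-h_k-K\eta_k,\label{eq:B}\\
\Av I(\bG_i;\bP_i|C_i)&\lesssim j_k+K(\eta_k+d_k).\label{eq:C}
\end{align}
\end{claim}
\begin{IEEEproof}
We start with two estimates. First, the copies reveal little about the other pair:
\begin{align}
\Ib(S_l;\bS|S_k,V_k)\le K\big[\Hb(S_k|V_k)-\Hb(S_k|T)\big]=K\eta_k.\label{eq:leak}
\end{align}
Second, $Z_k$ is a function of $(S_k,V_k,G_k)$ and is the same in all runs. So~\eqref{eq:d} gives
\begin{align}
\Hb(\bG|\bS,V_k,G_k)\le\sum_{r=1}^K\Hb(G^{(r)}|S^{(r)},Z_k)\lesssim Kd_k.\label{eq:rest}
\end{align}
The left side of~\eqref{eq:A} equals $\Hb(\bG|\bS,V_k)\lesssim y_k+Kd_k$, which proves~\eqref{eq:A}.

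For~\eqref{eq:B},
\begin{align*}
\Av H(\bG_i|C_i,V_{li})&\overset{(a)}{\ge}\Av H(\bG_i|C_i,W_l)=\Hb(\bG|\bS,V_k,W_l)\\
&\overset{(b)}{\gtrsim}\Hb(\tilde W_l|\bS,V_k,W_l)\ge\tilde R_l-\Ib(S_l;\bS,V_k)\overset{(c)}{\ge}\tilde R_l-h_k-K\eta_k .
\end{align*}
In $(a)$, $V_{li}$ is a function of $(W_l,Z_k^{i-1})$, and $Z_k^{i-1}$ is a function of $C_i$. Step $(b)$ is Fano's inequality, since $(\bS,V_k,\bG)$ determines $Z_k$. Step $(c)$ uses $\Ib(S_l;S_k,V_k)=h_k$ and~\eqref{eq:leak}.

For~\eqref{eq:C},
\begin{align*}
\Av I(\bG_i;\bP_i|C_i)&\overset{(d)}{\le}\Ib(\bG;Z_l|\bS,V_k)\overset{(e)}{\lesssim}\Ib(G_k;Z_l|\bS,V_k)+Kd_k\\
&\le\Ib(G_k,\bS;Z_l|S_k,V_k)+Kd_k\\
&=j_k+\Ib(\bS;Z_l|S_k,V_k,G_k)+Kd_k\overset{(f)}{\le}j_k+K\eta_k+Kd_k .
\end{align*}
In $(d)$, $\bP_i$ is a function of $(\bS,Z_l)$. Step $(e)$ is~\eqref{eq:rest}. Step $(f)$ follows from~\eqref{eq:leak}, because $(G_k,Z_l)$ is a function of $(S_k,S_l)$.
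\end{IEEEproof}

The next claim concerns a single use of a square. Its proof is a weighted form of the K\H{o}v\'ari--S\'os--Tur\'an count~\cite{KST}. A count of this kind is used in~\cite{CMRSV} to show that the mutual information between a point and a line through it cannot be extracted.

\begin{claim}
\label{cl:pair}
Let $\bP=(P,P')$ and $V$ have any joint law on $Q^2\times Q$. Let $\bG=\bP*V$ and $\mu=\mu(*)$. Then
\begin{align*}
H(\bG|V)\le2I(\bG;\bP)+\Pr(P=P')+\log\big(8(\mu+1)\big).
\end{align*}
\end{claim}
\begin{IEEEproof}
Suppose first that $P\ne P'$ always. Then $(\bP,\bG)$ is an edge of the pair graph. Let $a$ and $b$ be the laws of $\bP$ and $\bG$, and let $w(x,y)=\max(a(x),b(y))$. In this proof, $x$ and $y$ range over the supports of $a$ and $b$, and $x\sim y$ denotes adjacency.

Let $\sigma_y$ be the sum of $a(x)$ over those $x\sim y$ with $a(x)\le b(y)$. In the expansion of $\sum_y\sigma_y^2$, the terms with two distinct left vertices contribute at most $\mu$. The diagonal terms contribute at most $\sum_yb(y)\sigma_y\le1$. By the Cauchy--Schwarz inequality,
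\begin{align*}
\sum_{x\sim y:\ a(x)\le b(y)}\frac{a(x)b(y)}{\sqrt{w(x,y)}}=\sum_y\sqrt{b(y)}\,\sigma_y\le\sqrt{\mu+1}.
\end{align*}
Exchanging the two sides gives the same bound for the remaining edges. Jensen's inequality then yields
\begin{align*}
\tfrac12\,\mathbb E\log\frac1{w(\bP,\bG)}-I(\bG;\bP)\le\log\sum_{x\sim y}\frac{a(x)b(y)}{\sqrt{w(x,y)}}\le\log\big(2\sqrt{\mu+1}\big).
\end{align*}
For a fixed column $u$, the numbers $\frac12w(x,x*u)$ sum to at most $1$ over $x$. Since entropy is at most cross-entropy,
\begin{align*}
H(\bG|V)=H(\bP|V)\le\mathbb E\log\frac2{w(\bP,\bG)}\le2I(\bG;\bP)+\log\big(8(\mu+1)\big).
\end{align*}

In general, let $D$ be the indicator of $P=P'$. It is a function of $\bP$ and also of $\bG$, so $I(\bG;\bP)=H(D)+I(\bG;\bP|D)$. Moreover, $H(\bG|V)\le H(D)+H(\bG|V,D)$. Apply the case just proved given $D=0$, and use $H(\bG|D=1)\le1$.
\end{IEEEproof}

\subsection{Proof of~\eqref{eq:coset}}

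Suppose that the rates approach $(3,1)$, so that $\Delta\to0$. By Claim~\ref{cl:slack} and~\eqref{eq:d}, all slack terms tend to $0$ and $v_k\to1$. Then~\eqref{eq:s2} gives $\tau_k\to1$. From~\eqref{eq:s1} and~\eqref{eq:f2},
\begin{align*}
1\lesssim\tau_l\le y_k+z_k\lesssim\tilde R_l+1-\tilde R_k .
\end{align*}
This holds for both $k$, so $\tilde R_1$ and $\tilde R_2$ tend to $\frac12$. For every fixed $K$, Claim~\ref{cl:copy} now gives
\begin{align}
\Av H(\bG_i|C_i)\to\tfrac12,\qquad\Av\big[I(\bG_i;\bP_i|C_i)+I(\bG_i;V_{li}|C_i)\big]\to0.\label{eq:lim}
\end{align}

Call a tuple in $Q^{K+1}$ \emph{full} if it contains every element of $Q$. Given $T$, the entries of $\bP_i$ are independent and have the conditional law of $P_{ki}$. Since $c_k\to0$, Pinsker's inequality shows that this law tends to the uniform law in total variation, on average over $i$ and $T$. Therefore
\begin{align*}
\Av\Pr(\bP_i\text{ is not full})\lesssim q(1-1/q)^{K+1}.
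\end{align*}
Apply Claim~\ref{cl:coset} below for each $i$ and each value of $C_i$, and average. By~\eqref{eq:lim}, for every $K$ and every $\delta>0$,
\begin{align*}
\tfrac12\le\log\kappa(*_k)+q(1-1/q)^{K+1}+\delta .
\end{align*}
Letting $\delta\to0$ and $K\to\infty$ proves~\eqref{eq:coset}.

\begin{claim}
\label{cl:coset}
Fix a square $*$, an integer $K$ and $\delta>0$. There is a constant $M$ such that every law of $(\bP,V)$ on $Q^{K+1}\times Q$, with $\bG=\bP*V$, satisfies
\begin{align*}
H(\bG)\le\log\kappa(*)+\Pr(\bP\text{ is not full})+\delta+M\big[I(\bG;\bP)+I(\bG;V)\big].
\end{align*}
\end{claim}
\begin{IEEEproof}
Let $F=H(\bG)-\log\kappa(*)-\Pr(\bP\text{ is not full})$ and $\Phi=I(\bG;\bP)+I(\bG;V)$. Both are continuous functions of the law. It is enough to show that $\Phi=0$ implies $F\le0$. For then $\Phi$ has a positive lower bound $\Phi_0$ on the compact set $\{F\ge\delta\}$, and $M=(K+1)/\Phi_0$ works.

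So let $\bG$ be independent of $\bP$, and also independent of $V$. Every possible value of $\bP$ occurs together with every possible value of $\bG$, and the two differ by a permutation of $Q$. Hence either all these values are full, or none is. If none is, then $F\le0$ because $H(\bG)=H(\bG|\bP)\le1$.

Suppose that all are full. Let $\Pi_0=\{\pi_u:\Pr(V=u)>0\}$, and let $\Lambda$ be the group of permutations $\theta$ with $\theta\Pi_0=\Pi_0$. Since $\Pi_0$ contains a coset of $\Lambda$, we have $|\Lambda|\le\kappa(*)$.

Take two possible values $\bg,\bg'$ of $\bG$, and let $\theta$ be the unique permutation with $\theta(\bg)=\bg'$. We show that $\theta\in\Lambda$. Let $\pi_u\in\Pi_0$. Since $\bG$ is independent of $V$, the tuple $\bp=\pi_u^{-1}(\bg)$ is a possible value of $\bP$. Since $\bG$ is independent of $\bP$, some $\pi_{u'}\in\Pi_0$ satisfies
\begin{align*}
\pi_{u'}(\bp)=\bg'=\theta\pi_u(\bp).
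\end{align*}
As $\bp$ is full, $\theta\pi_u=\pi_{u'}\in\Pi_0$. Thus $\theta\in\Lambda$. All values of $\bG$ therefore lie in one orbit of $\Lambda$, and $H(\bG)\le\log\kappa(*)$.
\end{IEEEproof}

\section{Discussion}

\subsection{Why the Threshold Is $\sqrt q$}
The scheme and the converse explain the exponent in the same way. In the Type II scheme, only the first stage uses the group operation of the channel, and that stage occupies half of the forward resources. In the converse, a code near $(3,1)$ must carry each backward message at rate near $\frac12$. By~\eqref{eq:B}, that rate has to pass through the Latin square at the other pair's receiver. Claim~\ref{cl:coset} limits the rate that can pass in this way, at no cost to the other messages, to $\log\kappa$.

\subsection{Consequences for General Coding Theorems}
One might hope to derive the result of~\cite{SCT} from an inner bound that uses only the invertibility of interference, as is possible for one-way ICs. Theorem~\ref{thm:sum} rules this out. Any inner bound that is valid for all Latin squares and reaches $(3,1)$ for addition modulo $5$ must distinguish that rule from the square in our example. The gains in the four-message example of~\cite{SWT}, on the other hand, survive under every square, by Theorem~\ref{thm:ach}(a).

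\section{Conclusion}
On the two-way IC with levels $(2,1)$ and $(0,1)$, cancellation alone raises the sum rate from $2$ to at least $\frac{10}3$. Reaching $4$ requires a group coset of at least $\sqrt q$ columns in each square. For prime alphabets, and for the product squares of Theorem~\ref{thm:sum}(c), we determined exactly when $4$ is reached. We have not settled the following: (1) the exact criterion for arbitrary squares of composite order, including the case of two different groups at the two receivers; (2) the sum capacity of a typical square, for which we do not claim that $\frac{31}8$ is tight; (3) other values of the channel levels.

\appendices
\section{Proof that $\mu=O(\ln q)$ for Almost All Squares}
\label{app:random}

We use the main result of Allsop and Morris~\cite{AM}, with their parameters $\alpha=\beta=\frac14$. It gives a constant $D$ with the following property. If a partial Latin square of order $q$ has $t$ filled cells, lying in at most $q/4$ rows and at most $q/4$ columns, then a uniformly random Latin square of order $q$ contains it with probability at most $(D/q)^t$. Only Theorem~\ref{thm:sum}(d) depends on this result.

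Let $s=\lceil\ln q\rceil$ with $q$ large, and fix distinct left vertices $(p_1,p_1')$ and $(p_2,p_2')$. A common neighbor $(g,g')$ corresponds to columns $u,w$ with
\begin{align*}
p_1*u=p_2*w=g,\qquad p_1'*u=p_2'*w=g'.
\end{align*}
Here $u\ne w$, since otherwise the two vertices would coincide. Each of $u$ and $w$ determines the neighbor. So the set $\{u,w\}$ of one neighbor meets those of at most two others. Among any $3s$ common neighbors, we can therefore choose $s$ whose column sets are disjoint.

These $s$ neighbors specify $4s$ cells, in at most $4$ rows and in $2s$ columns. There are at most $q^{4s}/s!$ sets of $s$ tuples $(u,w,g,g')$. Taking a union bound over them and over the two vertices, the probability that some two left vertices have $3s$ common neighbors is at most
\begin{align*}
q^4\cdot\frac{q^{4s}}{s!}\Big(\frac Dq\Big)^{4s}=\frac{q^4D^{4s}}{s!}\to0 .
\end{align*}
Exchanging the roles of rows and symbols preserves the uniform distribution and swaps the two sides of the pair graph. Hence $\mu<3\lceil\ln q\rceil$ with probability tending to one.

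\end{document}
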